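\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption}{Assumption A}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Fil}{\mathbb{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\tg}{\tilde{\gamma}}

\title{A short proof of the L\'opez--Serrano optimality criterion\\ in Markov-modulated pure-jump models}
\author{Claude}
\date{Autonomous unpublished manuscript}

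\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sufficient condition of L\'opez and Serrano for optimality of a portfolio-consumption pair. The setting is theirs: a finite horizon, utilities satisfying the Inada conditions, and a pure-jump market whose coefficients and jump compensator are modulated by a finite-state Markov chain. The proof rests on a single linear equation for deflated wealth, which yields both the budget constraint and the replication of the candidate optimum. The only differentiation needed is the ordinary product rule between jump times.
\end{abstract}

\section{Introduction}

The purpose of this note is to simplify the proof of the main theorem of L\'opez and Serrano \cite[Theorem 3.7]{LS}. That theorem concerns an agent who maximizes expected utility from consumption and terminal wealth in an incomplete market where the stock jumps whenever a finite-state Markov chain changes state. A state price density $H$ determines a candidate consumption rate and a candidate terminal wealth. Let $Y_t$ be the conditional expectation of the deflated payments that remain at time $t$. The theorem asserts that a portfolio finances the candidate, and is optimal, if it satisfies an algebraic relation involving the martingale representation coefficient of $Y$.

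The result belongs to the duality theory of He and Pearson \cite{HP}, Karatzas et al.\ \cite{KLSX} and Cvitani\'c and Karatzas \cite{CK}. L\'opez and Serrano credit their line of argument to Michelbrink and Le \cite{ML}. It involves three stochastic differentials. That of $HV$, where $V$ is a wealth process, gives the budget constraint. Those of $1/H$ and $Y/H$ are computed next, and the drift and jumps of $Y/H$ are then rearranged into the wealth equation. The same three computations appear in the later versions of the criterion by Junca and Serrano \cite[Theorem 4.5]{JS}, for nonlinear wealth dynamics, and by Castillo and Serrano \cite[Theorem 3.1]{CS}, for an insurer. We know of no treatment of the criterion that avoids them.

Our observation is that the second and third computations, which make up nearly all of the proof of \cite[Theorem 3.7]{LS}, can be omitted. Deflated wealth $HV$ is the unique solution of a linear equation, and \emph{the hypothesis of the theorem says that $Y$ solves this same equation}. Hence $Y=HV$. The equation itself follows by multiplying two jump factors and adding two growth rates. We use no It\^o formula, no change of measure and no result from \cite{LS}. Martingale representation is needed only to state the hypothesis.

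The ingredients are known. The equation for $HV$ occurs inside the proof of \cite[Proposition 3.5]{LS}, where it serves only for the budget constraint. Comparing deflated wealth with a martingale representation is the classical way to find hedging portfolios in complete Brownian markets, and the step from the budget constraint to optimality is also classical; see Karatzas and Shreve \cite[Chapter 3]{KS}. Equations driven by marked point processes are treated as ordinary differential equations between jumps by Confortola, Fuhrman and Jacod \cite{CFJ}, among others. What we contribute is the shorter proof obtained by applying uniqueness to the equation for $HV$.

Section 2 sets up the market and the optimization problem. Section 3 states the assumption on the compensator and proves the theorem. Section 4 illustrates it with logarithmic utility.

\section{The market, the wealth process and the optimization problem}

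We recall the model of \cite{LS}. Fix a horizon $T>0$ and a continuous-time Markov chain $\eps(\cdot)$ with finite state space $\calI$. Its initial state $i$ is fixed throughout, and $\Prob_i$, $\Exp_i$ denote the corresponding probability and expectation. The chain has finitely many jump times $\tau_1<\tau_2<\cdots$ in $[0,T]$. Each $\tau_n$ carries a mark $\xi_n$ in a Euclidean space $E$, drawn from a law $F_j$ when $\eps(\tau_n-)=j$. Let $\gamma(dy,dt)$ be the counting measure of the points $(\xi_n,\tau_n)$, and let $\Fil=\{\calF_t\}$ be the completed filtration that it generates.

In regime $j$ the interest rate is $r_j>0$, the appreciation rate of the stock is $\mu_j$, and a mark $y$ produces a relative price jump $f_j(y)>-1$, where $f_j$ is $F_j$-integrable. When the regime index is omitted from $r,\mu,f,F$, or from $\lambda,\varphi$ below, it is understood to be $\eps(t-)$. As is implicit in \cite{LS}, the resulting coefficient processes are taken to be predictable. This is automatic if the chain is adapted, for instance if it has two states.

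All the linear equations below are solved path by path, by means of the following fact.

\begin{lemma}\label{ode}
Fix a path of the chain, functions $a,b\in L^1[0,T]$ and real numbers $x,q_1,q_2,\ldots$ Exactly one c\`adl\`ag function $w$ satisfies
\[
w_t=x+\int_0^t(a_sw_s-b_s)\,ds+\sum_{\tau_n\le t}q_nw_{\tau_n-},\qquad t\in[0,T].
\]
\end{lemma}

\begin{proof}
The equation says that $w_0=x$, that $w$ is absolutely continuous with $\dot w=aw-b$ between jump times, and that $w_{\tau_n}=(1+q_n)w_{\tau_n-}$. The integrating factor $\exp(-\int a)$ gives a unique solution on each of the finitely many intervals in turn.
\end{proof}

A \emph{portfolio} is a predictable process $\pi$ with $\int_0^T\pi_t^2\,dt<\infty$ a.s.; it is the proportion of wealth held in the stock. A \emph{consumption rate} is a predictable process $c\ge0$ with $\int_0^Tc_t\,dt<\infty$ a.s. For any such pair and any $x>0$, Lemma \ref{ode} provides a unique solution $V=V^{x,\pi,c}$, adapted by construction, of the wealth equation
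\begin{equation}\label{V}
dV_t=\bigl[(r+\pi_t(\mu-r))V_t-c_t\bigr]\,dt+V_{t-}\int_E\pi_tf(y)\,\gamma(dy,dt),\qquad V_0=x.
\end{equation}
We write $(\pi,c)\in\calA(x)$ if $V\ge0$.

The utilities $U_1(t,\cdot)$ and $U_2$ are increasing maps from $[0,\infty)$ to $[-\infty,\infty)$. On $(0,\infty)$ they are finite, strictly concave and $C^1$, with derivatives decreasing from $+\infty$ to $0$. Both $U_1$ and its derivative in the second variable are continuous on $[0,T]\times(0,\infty)$. Let $\tilde\calA_i(x)$ consist of the pairs in $\calA(x)$ for which the negative parts of $U_1(t,c_t)$ and $U_2(V_T)$ are integrable with respect to $\Prob_i\otimes dt$ and $\Prob_i$, respectively. The problem is to attain
\begin{equation}\label{problem}
\vartheta_i(x):=\sup_{(\pi,c)\in\tilde\calA_i(x)}J_i(x;\pi,c),\qquad
J_i(x;\pi,c):=\Exp_i\left[\int_0^TU_1(t,c_t)\,dt+U_2(V_T^{x,\pi,c})\right].
\end{equation}

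\section{Deflated wealth and main result}

From now on we work under the standing assumption of \cite[Section 3]{LS}.

\begin{assumption}
For some constants $\lambda_j>0$, $j\in\calI$, the compensator of $\gamma$ is $\rho(dy,dt)=\lambda F(dy)\,dt$. That is, for every predictable map $g(t,y)\ge0$,
\begin{equation}\label{comp}
\Exp_i\int_0^T\!\!\int_Eg\,d\gamma=\Exp_i\int_0^T\!\!\int_Eg\,d\rho.
\end{equation}
\end{assumption}

Put $\tg:=\gamma-\rho$. Let $\Theta$ be the set of families $\varphi=(\varphi_j)_{j\in\calI}$ of predictable maps $\varphi_j:\Omega\times E\to(0,\infty)$ such that, almost surely, $\varphi_j$ and $f_j\varphi_j$ are $F_j$-integrable and
\begin{equation}\label{mart}
\mu_j-r_j+\lambda_j\int_Ef_j\varphi_j\,dF_j=0,\qquad j\in\calI.
\end{equation}
(Dependence on time can also be allowed; see Remark \ref{time}.) The \emph{state price density} $H=H^\varphi$ is the solution of
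\begin{equation}\label{H}
dH_t=H_{t-}\Bigl[-r\,dt+\int_E(\varphi(y)-1)\,\tg(dy,dt)\Bigr],\qquad H_0=1.
\end{equation}
It evolves exponentially between jumps and is multiplied by a positive number at each jump. Each of its paths is therefore bounded and bounded away from zero.

The next lemma contains the only computation in the proof.

\begin{lemma}\label{key}
Let $\varphi\in\Theta$, let $(\pi,c)$ be a portfolio-consumption pair, and set
\[
k(t,y):=\varphi(y)\bigl(1+\pi_tf(y)\bigr)-1.
\]
Then $\int_0^T\!\int_E|k|\,d\rho<\infty$ a.s., and $W=HV^{x,\pi,c}$ is the only c\`adl\`ag solution of
\begin{equation}\label{W}
W_t+\int_0^tH_sc_s\,ds=x+\int_0^t\!\!\int_EW_{s-}\,k(s,y)\,\tg(dy,ds),\qquad t\in[0,T].
\end{equation}
\end{lemma}

\begin{proof}
The bound $|k|\le1+\varphi+|\pi||f|\varphi$ gives integrability, and Lemma \ref{ode} then gives uniqueness. At a jump, $H$ is multiplied by $\varphi$ and $V$ by $1+\pi f$, so $HV$ is multiplied by $1+k$. Between jumps, \eqref{H}, \eqref{V} and \eqref{mart} give
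\[
\dot H=H\Bigl(-r-\lambda\int_E(\varphi-1)\,dF\Bigr),\qquad
\dot V=V\Bigl(r-\lambda\int_E\pi f\varphi\,dF\Bigr)-c.
\]
Since $(\varphi-1)+\pi f\varphi=k$, the derivative of $HV$ is $-HV\lambda\int_Ek\,dF-Hc$. These are the jumps and the derivative prescribed by \eqref{W}.
\end{proof}

The budget constraint follows by the usual stopping argument.

\begin{proposition}\label{budget}
If $\varphi\in\Theta$ and $(\pi,c)\in\calA(x)$, then
\[
\Exp_i\left[H_tV_t^{x,\pi,c}+\int_0^tH_sc_s\,ds\right]\le x,\qquad t\in[0,T].
\]
In particular, $\Exp_i[H_t]\le1$.
\end{proposition}

\begin{proof}
Let $N_t\ge0$ be the left side of \eqref{W}. The adapted process $A_u:=\int_0^u\!\int_E|W_{s-}k|\,d\rho$ is finite and continuous. Put $\sigma_n:=t\wedge\inf\{u:A_u\ge n\}$. Since $A_{\sigma_n}\le n$, applying \eqref{comp} to the positive and negative parts of $\mathbf 1_{\{s\le\sigma_n\}}W_{s-}k$ gives $\Exp_i[N_{\sigma_n}]=x$. As $\sigma_n=t$ for $n>A_T$, Fatou's lemma yields $\Exp_i[N_t]\le x$. For the last assertion take $\pi=c=0$, so that $V\ge x$.
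\end{proof}

We now define the objects that appear in the theorem. Let $I_1(t,\cdot)$ and $I_2$ be the inverses of the derivatives of $U_1(t,\cdot)$ and $U_2$. For $z>0$ set
\begin{align*}
\calX_i^\varphi(z)&:=\Exp_i\left[\int_0^TH_tI_1(t,zH_t)\,dt+H_TI_2(zH_T)\right],\\
\calK_i^\varphi(z)&:=\Exp_i\left[\int_0^TU_1(t,I_1(t,zH_t))\,dt+U_2(I_2(zH_T))\right].
\end{align*}
Let $\widetilde\Theta$ be the set of $\varphi\in\Theta$ for which $\calX_i^\varphi$ is finite everywhere. For such $\varphi$, monotone and dominated convergence show that $\calX_i^\varphi$ is a decreasing bijection of $(0,\infty)$. Denote its inverse by $\calY_i^\varphi$. The candidate consumption rate and terminal wealth are
\[
c_t^{x,\varphi}:=I_1\bigl(t,\calY_i^\varphi(x)H_{t-}\bigr),\qquad
G^{x,\varphi}:=I_2\bigl(\calY_i^\varphi(x)H_T\bigr).
\]
Here $H_{0-}:=1$; taking the left limit makes $c^{x,\varphi}$ predictable and changes no time integral. By construction,
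\begin{equation}\label{cost}
\Exp_i\left[H_TG^{x,\varphi}+\int_0^TH_sc_s^{x,\varphi}\,ds\right]=x.
\end{equation}
Since $\inf_tH_t>0$, this also shows that $\int_0^Tc_t^{x,\varphi}\,dt<\infty$ a.s. Finally, let $Y^{x,\varphi}$ be the c\`adl\`ag version of
\[
Y_t^{x,\varphi}:=\Exp_i\left[H_TG^{x,\varphi}+\int_t^TH_sc_s^{x,\varphi}\,ds\,\Big|\,\calF_t\right].
\]
Every c\`adl\`ag $\Fil$-martingale is its initial value plus the $\tg$-integral of a predictable map that is a.s.\ $\rho$-integrable (Br\'emaud \cite[Chapter VIII, Theorem T8]{Br}). As in \cite{LS}, this defines the coefficient $\beta^{x,\varphi}$ through
\begin{equation}\label{Y}
Y_t^{x,\varphi}+\int_0^tH_sc_s^{x,\varphi}\,ds=x+\int_0^t\!\!\int_E\beta^{x,\varphi}(s,y)\,\tg(dy,ds),\qquad t\in[0,T].
\end{equation}

\begin{theorem}[L\'opez and Serrano {\cite[Theorem 3.7]{LS}}]\label{main}
Let Assumption A hold, and fix $x>0$ and $i\in\calI$. Let $\hat\varphi\in\widetilde\Theta$ and let $\hat\pi$ be a portfolio such that, almost surely,
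\begin{equation}\label{cond}
1+\hat\pi_tf_{\eps(t-)}(y)=\frac{1}{\hat\varphi_{\eps(t-)}(y)}\left[1+\frac{\beta^{x,\hat\varphi}(t,y)}{Y_{t-}^{x,\hat\varphi}}\right]\qquad\text{for $\rho$-a.e. }(t,y).
\end{equation}
Put $\hat c:=c^{x,\hat\varphi}$. Then
\begin{itemize}
\item[(a)] $(\hat\pi,\hat c)$ lies in $\tilde\calA_i(x)$ and attains the supremum in \eqref{problem};
\item[(b)] $V^{x,\hat\pi,\hat c}$ is indistinguishable from $Y^{x,\hat\varphi}/H^{\hat\varphi}$;
\item[(c)] $\vartheta_i(x)=\calK_i^{\hat\varphi}\bigl(\calY_i^{\hat\varphi}(x)\bigr)$.
\end{itemize}
\end{theorem}

\begin{proof}
We drop the superscripts $x,\hat\varphi$ and begin with (b). Let $\hat k:=\hat\varphi(1+\hat\pi f)-1$. Condition \eqref{cond} reads
\[
\beta(t,y)=Y_{t-}\,\hat k(t,y).
\]
The set where this fails is predictable and a.s.\ $\rho$-null, so by \eqref{comp} it is a.s.\ $\gamma$-null as well. Thus \eqref{Y} says that $Y$ solves \eqref{W} for the pair $(\hat\pi,\hat c)$. Lemma \ref{key} gives $Y=HV^{x,\hat\pi,\hat c}$, which is (b).

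In particular $V^{x,\hat\pi,\hat c}\ge0$ and $V_T^{x,\hat\pi,\hat c}=G$. Let $z:=\calY_i(x)$. The marginal utilities at $\hat c_t$ and $G$ are $zH_{t-}$ and $zH_T$. By concavity, for all $v\ge0$ and all $t$ other than the jump times,
\begin{equation}\label{tangent}
U_1(t,v)\le U_1(t,\hat c_t)+zH_t(v-\hat c_t),\qquad U_2(v)\le U_2(G)+zH_T(v-G).
\end{equation}
Taking $v=1$ gives $U_1(t,\hat c_t)\ge U_1(t,1)-zH_t$ and $U_2(G)\ge U_2(1)-zH_T$. These lower bounds are integrable because $\Exp_i[H_t]\le1$, so $(\hat\pi,\hat c)\in\tilde\calA_i(x)$.

Given any $(\pi,c)\in\tilde\calA_i(x)$, take instead $v=c_t$ and $v=V_T^{x,\pi,c}$ in \eqref{tangent} and integrate. By \eqref{cost} and Proposition \ref{budget}, the linear terms are integrable and
\[
J_i(x;\pi,c)\le J_i(x;\hat\pi,\hat c)+z\left(\Exp_i\left[H_TV_T^{x,\pi,c}+\int_0^TH_tc_t\,dt\right]-x\right)\le J_i(x;\hat\pi,\hat c)
\]
in $(-\infty,+\infty]$. This proves (a). It also proves (c), since $J_i(x;\hat\pi,\hat c)=\calK_i(z)$ by the definitions of $\hat c$ and $G$.
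\end{proof}

\begin{remark}\label{extra}
Two hypotheses of \cite{LS} are absent from Theorem \ref{main}. One is that \eqref{V} has a solution for $(\hat\pi,\hat c)$, which Lemma \ref{ode} guarantees. The other is that $H_t\exp(\int_0^tr\,ds)$ is a true martingale. This is part of the definition of $\Theta$ in \cite{LS}, but we never use it.
\end{remark}

\begin{remark}\label{time}
The maps $\varphi_j$ are written in \cite{LS} without a time argument. The theorem also holds for time-dependent predictable $\varphi_j>0$, provided that a.s.\ $\int_0^T\!\int_E\varphi\,d\rho<\infty$ and \eqref{mart} holds for a.e.\ $t$ with an absolutely convergent integral. Indeed,
\[
\kappa_t:=\lambda\int_Ek\,dF=\lambda\int_E(\varphi-1)\,dF+\pi_t(r-\mu)
\]
is still integrable in $t$. Hence $HV$ is still the unique solution of \eqref{W}, with the $\rho$-integral taken over $E$ first. The only other use of the integrability of $|k|$ was to get $A_T<\infty$ in Proposition \ref{budget}. There, $W_{t-}(1+k)$ equals $W_{\tau_n}\ge0$ at the $n$-th atom of $\gamma$, so by \eqref{comp} it is nonnegative $\rho$-a.e. Therefore $|W_{t-}k|\le W_{t-}(k+2)$ $\rho$-a.e., and $A_T\le\int_0^TW_t(\kappa_t+2\lambda)\,dt<\infty$.
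\end{remark}

\section{Example: logarithmic utility}

Let $U_1(t,v)=U_2(v)=\ln v$, and let the chain be adapted. Suppose that for each $j\in\calI$ there is a number $\bar\pi_j$ such that $1+\bar\pi_jf_j>0$ on $E$ and
\[
\mu_j-r_j+\lambda_j\int_E\frac{f_j}{1+\bar\pi_jf_j}\,dF_j=0,
\]
the integral being absolutely convergent. Put $\hat\pi_t:=\bar\pi_{\eps(t-)}$ and $\hat\varphi_j:=1/(1+\bar\pi_jf_j)$. Then $\hat\varphi_j=1-\bar\pi_jf_j\hat\varphi_j$ is $F_j$-integrable and $\calX_i^{\hat\varphi}(z)=(T+1)/z$, so $\hat\varphi\in\widetilde\Theta$.

Here $H_{t-}\hat c_t=H_TG=x/(T+1)$. It follows that $Y_t=x\,(1-t/(T+1))$ and $\beta=0$. Since also $\hat k=0$, condition \eqref{cond} holds. Moreover, Lemma \ref{key} with $c=0$ gives $HV^{x,\hat\pi,0}\equiv x$. By Theorem \ref{main}, the pair $(\hat\pi,\hat c)$ is optimal, and
\[
\hat c_t=\frac{V_{t-}^{x,\hat\pi,0}}{T+1},\qquad
V_t^{x,\hat\pi,\hat c}=\Bigl(1-\frac{t}{T+1}\Bigr)V_t^{x,\hat\pi,0}.
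\]
This recovers \cite[Theorem 5.2(a),(b)]{LS}. The moment of order $p>1$ required of $\hat\varphi_j$ there serves to secure the martingale property in Remark \ref{extra}, and so is not needed. For log-optimal portfolios in general semimartingale markets, see Goll and Kallsen \cite{GK}.

\end{document}
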